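# The Traveling Salesman Polytope of Arbitrary Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the traveling salesman problem of order $k$ a cost is paid for every $k+1$ successive nodes of a tour. For the quadratic case $k=2$, Fischer proved that the asymmetric polytope on $n\ge 8$ nodes has dimension $n^3-4n^2+2n+1$ and obtained the smaller cases by computer. We determine the dimension for every order $k\ge1$ and every $n\ge k+3$, in both the asymmetric and the symmetric case. In the asymmetric case it equals the number of tours with $n-k-1$ successive increasing nodes, minus an explicit correction. For $k\ge2$ it follows that the flow and degree equations describe the affine hull exactly when $n\ge2k+3$. The proof uses representations of the symmetric group and needs no computer calculation. As an application we show that, for $k\ge2$, strengthened subtour elimination constraints define facets of the asymmetric polytope for all node sets $S$ with $2\le|S|<n/k$ and $|S|\le n-3k$.

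**Keywords:** polyhedral combinatorics, quadratic traveling salesman problem, higher order costs, cyclic descents

**MSC 2020:** 90C57, 90C27, 05E10

## 1 Introduction

The Traveling Salesman Problem (TSP) of order $k$ asks for a cheapest tour through $n$ nodes when costs are attached to the paths of $k$ arcs in the tour. Order one is the classical TSP. Order two is the Quadratic TSP, which Jäger and Molitor [12] derived from the permuted Markov models of [15]. Markov models with a longer memory lead to larger $k$ in the same way.

A polyhedral study starts with the dimension. For $k=1$ it is $n^2-3n+1$ in the asymmetric and $n(n-3)/2$ in the symmetric case, see [10]. For $k=2$, Fischer and Helmberg [8] obtained $3\binom n3+\binom n2-n^2$ for the symmetric polytope with $n\ge7$. Fischer [6, Theorem 2.2] obtained $n^3-4n^2+2n+1$ for the asymmetric polytope with $n\ge8$. Both proofs extend a block of tours, whose rank is found by computer, by explicit lists of further tours. The computed asymmetric dimensions $22$ and $80$ for $n=5,6$ do not follow the polynomial. Later work on lifting [7] and on linearizable costs [13] also concerns order two. We are not aware of a dimension formula for any $k\ge3$.

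In this paper we settle the question for all orders and all numbers of nodes. For $n\in\{k+1,k+2\}$ the asymmetric polytope $P_n^k$ is a simplex. For $n\ge k+3$ put $\ell=n-k-1$, and let $r(n,\ell)$ be the number of tours on $\{1,\dots,n\}$ in which some $\ell$ successive nodes increase. We prove in Section 2 that

$$\dim P_n^k=r(n,\ell)-1-[\ell\nmid n]\binom{n-2}{2\lfloor n/\ell\rfloor-1},$$

where $[\,\cdot\,]$ is $1$ if the condition holds and $0$ otherwise. This formula contains Fischer's theorem together with its exceptional values. For $k\ge2$ it shows that the obvious equations suffice precisely from $n=2k+3$ on. The same computation gives the dimension of the symmetric polytope.

Instead of listing tours, we regard tour costs as functions on the symmetric group and treat each irreducible representation separately. The distinction between hooks and all other representations is taken from the work of Adin, Reiner and Roichman [2] on cyclic descents. They also relate their counting formulas to the Steinberg torus of Dilks, Petersen and Stembridge [3]. We need a version of this distinction for subspaces, which we prove below. The hooks lead to a complex of circular arcs whose homotopy type was found by Adamaszek et al. [1].

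Section 3 carries two classes of facets from [6] over to higher order: the sign constraints for $n\ge2k+4$, and the extended subtour elimination constraints in the range stated in the abstract. Section 4 lists some values of the dimension.

## 2 The model and the dimension of its polytope

Let $V=\{1,\dots,n\}$ and $1\le k<n$. We write $V^{(m)}$ for the set of words of $m$ distinct nodes, and $(n)_m=|V^{(m)}|$. The elements of $V^{(k+1)}$ are the *$k$-arcs*. A *tour* $C$ is a directed Hamiltonian cycle on $V$, and $\bar C$ is its reverse. The incidence vector $y^C\in\{0,1\}^{V^{(k+1)}}$ marks the $n$ $k$-arcs formed by successive nodes of $C$. The asymmetric and symmetric polytopes of order $k$ are

$$P_n^k=\operatorname{conv}\{y^C: C\text{ a tour}\},\qquad Q_n^k=\operatorname{conv}\{y^C+y^{\bar C}: C\text{ a tour}\}.$$

In $Q_n^k$ the variable of each undirected path simply appears twice. Variables for shorter paths are linear functions of $y$, so $P_n^2$ and $Q_n^2$ are affinely isomorphic to the polytopes of [6] and [8]. If $n\le k+2$, one $k$-arc determines the tour, and both polytopes are simplices.

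All tours satisfy the flow and degree equations

$$\sum_{v:\,vu\in V^{(k+1)}}y_{vu}-\sum_{v:\,uv\in V^{(k+1)}}y_{uv}=0,\qquad u\in V^{(k)},\tag{1}$$

$$\sum_{u:\,vu\in V^{(k+1)}}y_{vu}=1,\qquad v\in V.\tag{2}$$

We call a cost vector $c$ *trivial* if it is a linear combination of the rows of this system, that is,

$$c(v_0\dots v_k)=\psi(v_1\dots v_k)-\psi(v_0\dots v_{k-1})+h(v_0)\tag{3}$$

for some $\psi:V^{(k)}\to\mathbb R$ and $h:V\to\mathbb R$.

**Lemma 2.1** *For $n\ge k+2$ the system (1), (2) has rank $(n)_k+n-1$.*

*Proof.* We show that (3) vanishes identically only if $h=0$ and $\psi$ is constant. Summing (3) over the cyclic shifts of a $k$-arc shows that $h$ sums to zero on every set of $k+1$ nodes. As $n\ge k+2$, we get $h=0$, and so $\psi(v_0\dots v_{k-1})=\psi(v_1\dots v_k)$ for all $k$-arcs.

Two words of $V^{(k)}$ that differ only in the first node can be continued by the same $v_k$. Thus $\psi$ does not depend on the first node. The resulting function on $V^{(k-1)}$ satisfies the same relation with $k-1$ in place of $k$, and by induction it is constant. □

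Hence the dimension of $P_n^k$ is at most

$$f_k(n):=(n)_{k+1}-(n)_k-n+1,$$

with equality if and only if (1), (2) describe the affine hull. For the rest of this section let $n\ge k+3$ and

$$\ell=n-k-1\ge2,\qquad q=\lfloor n/\ell\rfloor .$$

Recall that $r(n,\ell)$ counts the tours with $\ell$ successive increasing nodes.

**Theorem 2.2** *For all $k\ge1$ and $n\ge k+3$,*

$$\dim P_n^k=r(n,\ell)-1-[\ell\nmid n]\binom{n-2}{2q-1}.$$

*Proof.* The proof has four steps. The first expresses the dimension as an average of traces. The second and third compute these traces for each irreducible representation, and the fourth evaluates the average.

We use the following standard facts [9]. The real irreducible representations of the symmetric group are absolutely irreducible and self-dual. For $U=\{x\in\mathbb R^n:\sum_i x_i=0\}$, the exterior powers $\Lambda^jU$, $0\le j\le n-1$, are irreducible, pairwise non-isomorphic and of dimension $\binom{n-1}j$. They are called *hooks*.

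**1. Tour costs as invariants.** An *arrangement* is a bijection $\pi:\mathbb Z_n\to V$ from *positions* to nodes. Each tour is given by $n$ arrangements. Let $M$ be the space of real functions on arrangements. The group $\mathfrak S$ of permutations of $\mathbb Z_n$ acts by $(\sigma F)(\pi)=F(\pi\sigma)$, and this makes $M$ the regular representation. Let $R\subset D\subseteq\mathfrak S$ be the group of the $n$ rotations and the dihedral group of order $2n$.

The *cut* $i$ lies between the positions $i$ and $i+1$, and $s_i$ is the transposition of these positions. The group $D$ permutes the cuts. For a set $I$ of cuts let $\mathfrak S_I$ be generated by the $s_i$ with $i\notin I$. Its orbits are the intervals into which $I$ divides the circle of positions. We call them the *blocks* of $I$. The group $\mathfrak S_I$ consists of all permutations that preserve every block.

For a representation $E$ of $\mathfrak S$ let $E_I$ be the subspace fixed by $\mathfrak S_I$. Then $E_I\subseteq E_J$ for $I\subseteq J$, and $gE_I=E_{gI}$ for $g\in D$. The indicator functions of the cosets $\pi\mathfrak S_I$ form a basis of $M_I$. The set $\operatorname{Des}\pi=\{i\in\mathbb Z_n:\pi(i)>\pi(i+1)\}$ of cyclic descents is never empty, and sorting within the blocks gives

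$$\dim M_I=|\{\pi:\operatorname{Des}\pi\subseteq I\}|\qquad\text{for }I\ne\emptyset.\tag{4}$$

Let $\Delta$ be the simplicial complex on the cuts whose maximal faces are the sets of $k+2$ consecutive cuts. Equivalently, $I\in\Delta$ if and only if some block of $I$ has at least $\ell$ positions. Put

$$L(E)=\sum_{I\in\Delta}E_I .$$

For $I_0=\{-1,0,\dots,k\}$ the space $M_{I_0}$ consists of the functions $F_c(\pi)=c(\pi(0)\dots\pi(k))$ with $c\in\mathbb R^{V^{(k+1)}}$. If $\pi$ gives the tour $C$, then

$$\sum_{g\in R}(gF_c)(\pi)=c^Ty^C,\qquad \sum_{g\in D}(gF_c)(\pi)=c^T(y^C+y^{\bar C}).$$

Since $L(M)=\sum_{g\in R}gM_{I_0}$, summation over $R$ maps $M_{I_0}$ onto the $R$-invariants of $L(M)$. The same holds for $D$. Both polytopes lie in a hyperplane that misses the origin, and therefore

$$\dim P_n^k+1=\frac1n\sum_{g\in R}\operatorname{tr}(g\,|\,L(M)),\qquad \dim Q_n^k+1=\frac1{2n}\sum_{g\in D}\operatorname{tr}(g\,|\,L(M)).\tag{5}$$

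**2. Representations other than hooks.** Number the cuts $1,\dots,n$ and let $e_1,\dots,e_n$ be unit vectors indexed by them. Let $e_I$ be the wedge product of the $e_i$, $i\in I$, in increasing order. For a set $J$ of cuts consider the cochain complex

$$K_J(E)=\bigoplus_{I\subseteq J}E_I\otimes e_I,\qquad z\otimes e_I\longmapsto\sum_{j\in J}z\otimes(e_j\wedge e_I),$$

graded by $|I|$.

**Claim 1:** If $E$ is irreducible and not a hook, then $H^p(K_J(E))=0$ for all $J$ and all $p<|J|$.

*Proof of Claim 1.* We start with $J=\mathbb Z_n$ and use the Steinberg torus [3]. Consider the simplex

$$\Sigma=\{x\in U: x_1\le x_2\le\dots\le x_n\le x_1+1\},$$

and label its $n$ inequalities by the cuts $1,\dots,n$. For $x\in\Sigma$ let $I(x)$ be the set of strict inequalities. For $I\neq\emptyset$ the points with $I(x)=I$ form an open face of dimension $|I|-1$. Moreover, $x_i\equiv x_j \pmod 1$ if and only if $i$ and $j$ lie in the same block of $I(x)$.

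Map a pair $(\pi,x)$ to the point $z$ of the torus $\mathbb T=U/(U\cap\mathbb Z^n)$ with $z_{\pi(i)}\equiv x_i$ for all $i$. Every orbit of the group generated by the coordinate permutations and the translations by $U\cap\mathbb Z^n$ meets $\Sigma$ exactly once [11, Section 4.8]. So this map is onto, and $(\pi,x)$ and $(\pi',x')$ have the same image exactly if $x=x'$ and $\pi'\in\pi\mathfrak S_{I(x)}$.

Thus $\mathbb T$ is divided into simplices $(I,\pi\mathfrak S_I)$, $I\ne\emptyset$, whose faces are the simplices $(I',\pi\mathfrak S_{I'})$ with $\emptyset\ne I'\subseteq I$. The cochain complex of this decomposition is $K^+(M)$, shifted by one degree. Here $K^+$ denotes $K_{\mathbb Z_n}$ without the summand $I=\emptyset$.

This identification commutes with renaming the nodes. Under renaming, the real cohomology of $\mathbb T$ is $\bigoplus_j\Lambda^jU$, which contains only hooks. On the other hand, $M\cong\bigoplus_E E\otimes E$, summed over the irreducible representations, with renaming acting on the first factor and $\mathfrak S$ on the second. The cohomology of $K^+(M)$ is therefore $\bigoplus_E E\otimes H^*(K^+(E))$. It follows that $K^+(E)$ is exact if $E$ is not a hook. In this case $E_\emptyset=0$, so $K_{\mathbb Z_n}(E)=K^+(E)$ is exact.

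Now we remove one cut at a time, as is usual for rank-selected complexes. Let $i\in J$, and let $K'(E)$ be the subcomplex of $K_J(E)$ formed by the summands with $i\in I$. The quotient is $K_{J\setminus\{i\}}(E)$. We show that $K'(E)$ has cohomology only in degree $|J|$. This is a form of Solomon's decomposition [14].

For an arrangement $\pi$ put $I_\pi=\operatorname{Des}\pi\cup\{i\}$, and let $b_\pi$ be the indicator function of $\pi\mathfrak S_{I_\pi}$. If arrangements are read from position $i+1$ on, then $\pi$ is the lexicographically first element of this coset. Hence the $b_\pi$ are linearly independent. By (4), for every $I\ni i$ the $b_\pi$ with $I_\pi\subseteq I$ form a basis of $M_I$. So $K'(M)$ is the direct sum, over all $\pi$ with $I_\pi\subseteq J$, of the complexes

$$\operatorname{span}\{b_\pi\otimes e_I: I_\pi\subseteq I\subseteq J\}.$$

Such a complex is exact unless $I_\pi=J$, and then it lies in degree $|J|$. This proves the assertion for $M$, and hence for its direct summand $E$.

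Finally, in the exact sequence

$$H^p(K_J(E))\to H^p(K_{J\setminus\{i\}}(E))\to H^{p+1}(K'(E))$$

the last term vanishes for $p<|J|-1$. Claim 1 follows by downward induction on $|J|$.

We call a family $(X_J)_{J\subseteq\mathbb Z_n}$ of subspaces of a representation of $D$ *split* if there are subspaces $X_I^\circ$ with

$$X_J=\bigoplus_{I\subseteq J}X_I^\circ\quad\text{and}\quad gX_J^\circ=X_{gJ}^\circ\qquad\text{for all }J\subseteq\mathbb Z_n,\ g\in D.$$

**Claim 2:** If $E$ is irreducible and not a hook, then the family $(E_J)$ is split.

*Proof of Claim 2.* Choose an $\mathfrak S$-invariant inner product on $E$. Let $E_J^\circ$ be the orthogonal complement of $\sum_{j\in J}E_{J\setminus\{j\}}$ in $E_J$. Then $gE_J^\circ=E_{gJ}^\circ$, and $E_J=\sum_{I\subseteq J}E_I^\circ$ by induction on $|J|$. The space $E_J^\circ$ is isomorphic to $H^{|J|}(K_J(E))$. By Claim 1 the Euler characteristic gives

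$$\dim E_J^\circ=\sum_{I\subseteq J}(-1)^{|J\setminus I|}\dim E_I .$$

By Möbius inversion $\dim E_J=\sum_{I\subseteq J}\dim E_I^\circ$, so the sum is direct. This proves Claim 2.

**3. The trace formula and the hooks.** Fix $g\in D$. From now on, sums of numbers indexed by sets of cuts run over $g$-invariant sets only. Let $o(J)$ be the number of orbits of $g$ on such a set $J$, and put

$$\mu_g(I)=\sum_{J\supseteq I,\ J\in\Delta}(-1)^{o(J\setminus I)},\qquad \chi(g)=\mu_g(\emptyset),\qquad \Phi_g(E)=\sum_{I\ne\emptyset}\mu_g(I)\operatorname{tr}(g\,|\,E_I).$$

For a split family we have $\operatorname{tr}(g\,|\,X_J)=\sum_{I\subseteq J}\operatorname{tr}(g\,|\,X_I^\circ)$ for every invariant $J$. We invert this relation in the Boolean lattice of invariant sets and sum over $\Delta$. This gives

$$\operatorname{tr}\Big(g\,\Big|\,\operatorname{span}\bigcup_{J\in\Delta}X_J\Big)=\sum_I\mu_g(I)\operatorname{tr}(g\,|\,X_I).\tag{6}$$

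By Claim 2, $\operatorname{tr}(g\,|\,L(E))=\Phi_g(E)$ for every irreducible $E$ that is not a hook.

For the hooks we need the homology of $\Delta$, which is the complex $\mathcal N(n,k+1)$ of [1]. By [1, Theorem 3.6] it is homotopy equivalent to a sphere of dimension $2q-1$ if $\ell\nmid n$, and to a wedge of $\ell-1$ spheres of dimension $2q-2$ if $\ell\mid n$.

Let $A_p=\operatorname{span}\{e_I:I\in\Delta,\ |I|=p\}$, $p\geq 0$, be the augmented chain complex of $\Delta$ with the usual boundary map $\partial$. Its homology $H$ is concentrated in the degree

$$p_0=\begin{cases}2q&\text{if }\ell\nmid n,\\ 2q-1&\text{if }\ell\mid n.\end{cases}$$

For an invariant set $J$ we have $ge_J=(-1)^{|J|-o(J)}e_J$. The Hopf trace formula thus gives

$$\chi(g)=\sum_p(-1)^p\operatorname{tr}(g\,|\,A_p)=(-1)^{p_0}\operatorname{tr}(g\,|\,H).\tag{7}$$

Let $\varepsilon=\varepsilon(g)$ be $1$ for rotations and $-1$ for reflections.

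**Claim 3:** For all $g\in D$,

$$\operatorname{tr}(g\,|\,L(M))=\Phi_g(M)+\chi(g)\sum_{j=0}^{p_0-1}(-\varepsilon)^j\binom{n-1}j.\tag{8}$$

*Proof of Claim 3.* Both $L$ and $\Phi_g$ are additive on direct sums, and $\Lambda^jU$ occurs $\binom{n-1}j$ times in $M$. So it suffices to show

$$\operatorname{tr}(g\,|\,L(\Lambda^jU))=\Phi_g(\Lambda^jU)+[j<p_0]\,(-\varepsilon)^j\chi(g).\tag{9}$$

Index the coordinates of $U$ by positions. The map $\theta(x)=\sum_i(x_{i+1}-x_i)e_i$ is an isomorphism from $U$ onto the space $W$ of vectors with coordinate sum zero. It satisfies $\theta(gx)=\varepsilon\,g\theta(x)$.

The transposition $s_i$ acts on $U$ as the orthogonal reflection in the hyperplane $x_i=x_{i+1}$. Its fixed space in $\Lambda^jU$ is therefore the $j$-th exterior power of this hyperplane. Exterior powers commute with intersections of subspaces. Hence, for $I\ne\emptyset$, the map $\theta$ identifies $(\Lambda^jU)_I$ with

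$$\Lambda^j(W\cap\mathbb R^I)=\ker(\partial|_{\Lambda^j\mathbb R^I})=\partial\Lambda^{j+1}\mathbb R^I .$$

(For these equalities write $\mathbb R^I=\mathbb Re_i\oplus(W\cap\mathbb R^I)$ with $i\in I$, and note that $\partial$ is contraction with the coordinate sum.) Under this identification the action of $g$ is multiplied by $\varepsilon^j$.

The complex $(\Lambda\mathbb R^I,\partial)$ is exact. For invariant $I\ne\emptyset$ we get

$$\operatorname{tr}(g\,|\,(\Lambda^jU)_I)=\varepsilon^j\sum_{p>j}(-1)^{p-j-1}\operatorname{tr}(g\,|\,\Lambda^p\mathbb R^I).$$

For $p\ge1$ the family $(\Lambda^p\mathbb R^I)_I$ is split by the lines $\mathbb Re_I$ with $|I|=p$, and its member for $I=\emptyset$ is zero. By (6),

$$\Phi_g(\Lambda^jU)=\varepsilon^j\sum_{p>j}(-1)^{p-j-1}\operatorname{tr}(g\,|\,A_p).$$

On the other hand, $\theta$ identifies $L(\Lambda^jU)$ with $\partial A_{j+1}$. The trace on $A_p$ is the sum of the traces on $\partial A_p$, on $\partial A_{p+1}$ and on the homology in degree $p$. Therefore

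$$\operatorname{tr}(g\,|\,L(\Lambda^jU))=\varepsilon^j\sum_{p>j}(-1)^{p-j-1}\big(\operatorname{tr}(g\,|\,A_p)-[p=p_0]\operatorname{tr}(g\,|\,H)\big).$$

Subtracting the last two equations and using (7) gives (9). This proves Claim 3.

**4. Averaging over the rotations.** For an invariant set $I$, the element $g$ permutes the coset basis of $M_I$ by $\pi\mathfrak S_I\mapsto\pi g^{-1}\mathfrak S_I$. Thus

$$\operatorname{tr}(g\,|\,M_I)=[g\in\mathfrak S_I]\dim M_I.\tag{10}$$

A rotation $g\ne\mathrm{id}$ moves every block of a nonempty invariant set, so $\Phi_g(M)=0$. For the identity, (4) and inclusion–exclusion give

$$\Phi_{\mathrm{id}}(M)=\sum_{J\in\Delta}\ \sum_{\emptyset\ne I\subseteq J}(-1)^{|J\setminus I|}\dim M_I=|\{\pi:\operatorname{Des}\pi\in\Delta\}|=n\,r(n,\ell).$$

It remains to find $\chi$. The action of $D$ on $H$ is described in [1], but the values we need are quickly computed. For $I\ne\mathbb Z_n$ the signs $(-1)^{o(J\setminus I)}$ of all invariant $J\supseteq I$ sum to zero, so

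$$\mu_g(I)=-\sum_{J\supseteq I,\ J\notin\Delta}(-1)^{o(J\setminus I)}.\tag{11}$$

Let $g$ be the rotation by $t$, and let $d=\gcd(t,n)$. The invariant sets $J\notin\Delta$ correspond to the ways of cutting $\mathbb Z_d$ into intervals of length less than $\ell$, and $o(J)$ is the number of intervals. Put $w(x)=x+\dots+x^{\ell-1}$, so that $1+w(x)=(1-x^\ell)/(1-x)$. If the interval containing position $0$ has length $m$, it can be placed in $m$ ways. The other intervals follow it in a sequence. By (11), $\chi(g)$ is the coefficient of $x^d$ in

$$\frac{xw'(x)}{1+w(x)}=\frac x{1-x}-\frac{\ell x^\ell}{1-x^\ell}.$$

Hence

$$\chi(g)=1-\ell\,[\ell\mid d],\qquad \frac1n\sum_{g\in R}\chi(g)=[\ell\nmid n].\tag{12}$$

If $\ell\nmid n$, then $p_0=2q$, and $\sum_{j=0}^{2q-1}(-1)^j\binom{n-1}j=-\binom{n-2}{2q-1}$. The theorem now follows from (5) and (8). □

Next we determine when the bound $f_k(n)$ is attained.

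**Corollary 2.3** *Let $k\ge2$ and $n\ge k+3$. Then $\dim P_n^k=f_k(n)$ if and only if $n\ge2k+3$. In that case every cost vector under which all tours have the same cost is trivial. For $n=2k+2$ the dimension is $(n)_{k+1}-(n)_k-\frac12\binom n{k+1}$.*

*Proof.* Call a maximal increasing run of a tour *long* if it has at least $\ell$ nodes. Tours with a marked long run correspond to arrangements with $\pi(0)>\pi(1)<\pi(2)<\dots<\pi(\ell)$. Their number is

$$N=\frac{n!}{\ell!}-\frac{n!}{(\ell+1)!}=(n)_{k+1}-(n)_k .$$

If $n\ge2k+3$, then $\ell<n<2\ell$. No tour has two long runs, so $r(n,\ell)=N$. Theorem 2.2 gives the dimension $N-1-(n-2)=f_k(n)$. So (1), (2) describe the affine hull, which implies the statement on cost vectors.

Now let $n\le2k+2$, that is, $n\ge2\ell$. Let $X$ be a set of $\ell$ nodes other than the first $\ell$ and the last $\ell$. The tour that visits $X$ and then $V\setminus X$, each in increasing order, has two long runs. For $n>2\ell$ these are $\binom n\ell-2$ different tours, and so

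$$\dim P_n^k\le r(n,\ell)-1\le N-\tbinom n\ell+1<f_k(n).$$

For $n=2\ell$ we obtain every tour with two long runs exactly twice. Then $r(n,\ell)=N-\frac12\binom n\ell+1$, and the dimension is $N-\frac12\binom n\ell$. This is less than $f_k(n)$, because $n\ge6$ implies $\frac12\binom n\ell\ge\frac12\binom n2>n-1$. □

**Remark 2.4** The numbers $r(n,\ell)$ are easy to compute in all cases. By [5, Theorem 1] and [4, Theorem 3.1] (and directly for $\ell=2$),

$$\sum_{n\ge1}\big((n-1)!-r(n,\ell)\big)\frac{x^n}{n!}=-\log\sum_{j\ge0}\Big(\frac{x^{j\ell}}{(j\ell)!}-\frac{x^{j\ell+1}}{(j\ell+1)!}\Big).$$

For the symmetric polytope we also need the traces of the reflections. For $m\ge0$ put $\gamma(m)=(-1)^{\lfloor m/\ell\rfloor}$ if $m\equiv0$ or $1\pmod\ell$, and $\gamma(m)=0$ otherwise.

**Theorem 2.5** *For all $k\ge1$ and $n\ge k+3$,*

$$2\dim Q_n^k=\dim P_n^k-1-\frac12\sum_{m=0}^n\binom nm\gamma(m)\gamma(n-m)+[\ell\nmid n]\,(-1)^q\sum_{j=0}^{2q-1}\binom{n-1}j .$$

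*In particular, $\dim Q_n^k=\frac12\big((n)_{k+1}-(n)_k\big)-n$ for $k\ge2$ and $n\ge2k+3$.*

*Proof.* By (5) and (8) we have to average $\Phi_g(M)$ and $\chi(g)$ over the $n$ reflections.

Consider the palindromic compositions of $m$ with all parts less than $\ell$. If such a composition has $p$ parts, its inner cuts form $\lfloor p/2\rfloor$ orbits under reversal, and we give it the sign $(-1)^{\lfloor p/2\rfloor}$. It consists of a sequence of pairs of equal parts and possibly a middle part. The signed count therefore has the generating function

$$\frac{1+w(x)}{1+w(x^2)}=\frac{1+x}{1+x^\ell}=\sum_{m\ge0}\gamma(m)x^m .$$

Let $g$ be a reflection. By (10), a nonempty invariant set $I$ contributes to $\Phi_g(M)$ only if $g$ preserves each of its blocks. This happens in two cases.

- The set $I$ consists of one cut fixed by $g$. Then $\dim M_I=1$, and $\mu_g(I)=-\gamma(n)$ by (11).
- The set $I$ consists of two cuts exchanged by $g$, with blocks of lengths $m$ and $n-m$. Then $\dim M_I=\binom nm$, and $\mu_g(I)=-\gamma(m)\gamma(n-m)$ by (11).

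Each cut is fixed by exactly one reflection, and each pair of cuts is exchanged by exactly one. So the average of $\Phi_g(M)$ is $-\frac12\sum_{m=0}^n\binom nm\gamma(m)\gamma(n-m)$.

If $\ell\mid n$, then $H$ has no nonzero $R$-invariant vector by (7) and (12). So it has no nonzero $D$-invariant vector either. Thus $\chi$ sums to zero over $R$ and over $D$, and hence over the reflections.

If $\ell\nmid n$, then $\chi$ is the character of the one-dimensional space $H$ and equals $1$ on $R$. So it is constant on the reflections, and we evaluate it at the reflection $g$ that fixes the cut $0$. An invariant set $J\notin\Delta$ either contains this cut, or has a block of even length $2b<\ell$ centered at it. In both cases, with $b=0$ in the first, $J$ consists of one orbit together with the inner cuts of a palindromic composition of $n-2b$. By (11),

$$\chi(g)=\sum_{0\le2b<\ell}\gamma(n-2b).$$

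On the interval $(n-\ell,n]$ the function $\gamma$ is nonzero exactly at $q\ell$ and $q\ell+1$. Exactly one of these has the parity of $n$, so $\chi(g)=(-1)^q$. This proves the formula.

For $k\ge2$ and $n\ge2k+3$ we have $\ell+3\le n<2\ell$. Then all products $\gamma(m)\gamma(n-m)$ vanish and the last term equals $-n$. The special case follows from Corollary 2.3. □

## 3 Valid inequalities and facets of $P_n^k$

We extend two classes of facets from [6] to higher order. A *root* of a valid inequality is a tour that satisfies it with equality.

### 3.1 Sign constraints

For $k=2$ the following statement is contained in [6, Corollary 3.1].

**Theorem 3.1** *For $k\ge1$, $n\ge2k+4$ and every $k$-arc $a$, the inequality $y_a\ge0$ defines a facet of $P_n^k$.*

*Proof.* The face is nonempty and proper. Let all roots have the cost $\kappa$ under some $c$, and let $F(\pi)$ be the cost of the tour given by $\pi$. It suffices to show that all tours containing $a$ have equal cost, because then an equation $c^Ty=\kappa+\lambda y_a$ holds on $P_n^k$.

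Let $\pi$ have $a$ in the positions $0,\dots,k$. We have to show $F(\pi)=F(\pi s_i)$ for $k+1\le i\le n-2$. Put $j=\max\{-1,\ i-n+k+2\}$. Then $-1\le j\le k$ and $k+2\le i-j\le n-k-2$. So no $k+1$ consecutive positions meet both $\{j,j+1\}$ and $\{i,i+1\}$, which implies

$$F(\pi)-F(\pi s_i)=F(\pi s_j)-F(\pi s_is_j).$$

The transposition $s_j$ destroys the $k$-arc $a$. Both terms on the right are therefore equal to $\kappa$. □

### 3.2 Strengthened subtour elimination constraints

Let $\emptyset\ne S\subsetneq V$ and $T=V\setminus S$. A *gap* of a tour is a maximal sequence of successive nodes of $T$. The subtour elimination constraint says that there is at least one gap. If $|S|<n/k$, then the at most $|S|$ gaps contain more than $(k-1)|S|$ nodes, so some gap has at least $k$ nodes. Hence

$$\sum_{s\in S,\ u\in T^{(k)}}y_{su}\ge1\tag{13}$$

is valid for $P_n^k$. Its roots are the tours with exactly one gap of at least $k$ nodes. For $k=2$ this is the extended subtour elimination constraint of [6].

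**Theorem 3.2** *Let $k\ge2$, $2\le|S|<n/k$ and $|S|\le n-3k$. Then (13) defines a facet of $P_n^k$.*

*Proof.* There are tours with one and with two gaps of at least $k$ nodes, so the face is nonempty and proper. Let all roots have the same cost under $c$. We show that $c$ is the sum of a trivial vector and a multiple of the coefficient vector of (13).

For a word $\omega$ of distinct nodes let $c(\omega)$ be the total cost of the $k$-arcs in it. In set operations a word stands for its set of nodes. We use the following observation twice.

$(\ast)$ *Let $|T'|\ge2m+1$ and $F(\alpha)=G(\beta)$ for all disjoint $\alpha,\beta\in T'^{(m)}$. Then $F$ and $G$ are constant.*

Indeed, two words that together use at most $m+1$ nodes have a common disjoint partner, and any two words are joined by a chain of such pairs.

**Claim 1:** After subtracting a trivial vector we may assume $c=0$ on $T^{(k+1)}$.

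*Proof of Claim 1.* Fix a word $\sigma$ that lists $S$, and let $\star$ be a new node. Replacing $\star$ by $\sigma$ turns every tour on $T\cup\{\star\}$ into a root. For a $k$-arc $a$ on $T\cup\{\star\}$ make the same replacement. Let $c'(a)$ be the total cost of those $k$-arcs of the resulting word that start in the image of the first node of $a$.

The $c'$-cost of a tour on $T\cup\{\star\}$ equals the $c$-cost of the corresponding root, so it is constant. Since $|T|+1\ge3k+1\ge2k+3$, Corollary 2.3 shows that $c'$ is trivial. On $T^{(k+1)}$ we have $c=c'$, so there $c$ has the form (3) with $\psi$ defined on $T^{(k)}$ and $h$ on $T$. Extending $\psi$ and $h$ by zero proves Claim 1.

Let $\kappa$ be the common cost of the roots after this subtraction. A *state* is a pair $(X,u)$, where $u\in V^{(k)}$ meets $S$ and $X\subseteq S\setminus u$. Let the words $\xi$ and $\eta$ list $X$ and $S\setminus(X\cup u)$, and let $\alpha,\beta\in(T\setminus u)^{(k)}$ be disjoint. The word $\alpha\xi u\eta\beta$, followed by the remaining nodes of $T$, is a root. By Claim 1,

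$$c(\alpha\xi u)+c(u\eta\beta)=\kappa .$$

Here $\xi$ and $\eta$ can be varied independently, and $|T\setminus u|\ge2k+1$. By $(\ast)$ there is a number $\varphi(X,u)$ such that, for all choices of $\alpha,\xi,\eta,\beta$,

$$c(\alpha\xi u)=\varphi(X,u),\qquad c(u\eta\beta)=\kappa-\varphi(X,u).\tag{14}$$

Let $a=v_0\dots v_k$ be a $k$-arc that meets $S$, and put $u=v_0\dots v_{k-1}$ and $u'=v_1\dots v_k$. Suppose first that both $u$ and $u'$ meet $S$. Let $X\subseteq S\setminus a$ and $X'=X\cup(\{v_0\}\cap S)$, and let $\xi$ and $\eta$ list $X$ and $S\setminus(X\cup a)$. As $|T\setminus a|\ge2k$, there is a root that starts with $\alpha\xi a\eta\beta$ for some $\alpha,\beta\in T^{(k)}$. Its cost is $c(\alpha\xi u)+c(a)+c(u'\eta\beta)$, and so

$$c(a)=\varphi(X',u')-\varphi(X,u).\tag{15}$$

In the other two cases we apply (14) with an $\alpha$ that ends in $v_0$, or with a $\beta$ that starts with $v_k$. This gives

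$$c(a)=\begin{cases}\varphi(\emptyset,u')&\text{if }u\in T^{(k)},\\ \kappa-\varphi(S\setminus\{v_0\},u)&\text{if }u'\in T^{(k)}.\end{cases}\tag{16}$$

**Claim 2:** For $s\in S$ the difference $\delta_s(X,u)=\varphi(X\cup\{s\},u)-\varphi(X,u)$ is the same for all states with $s\notin X\cup u$.

*Proof of Claim 2.* Consider a word of distinct nodes that contains $S\setminus\{s\}$ but not $s$. Suppose that it begins and ends with at least $k-1$ nodes of $T$, and that at most $k-1$ nodes lie between successive nodes of $S$.

Any $k$ successive nodes $u$ of this word that meet $S$ define a state, with $X$ the set of nodes of $S$ to the left of $u$. By (15), applied to $X$ and to $X\cup\{s\}$, the value of $\delta_s$ does not change when $u$ moves one step to the next such state. So all these states have the same value. If $b$ and $b'$ are the first and last nodes of $S$ in the word, the first and last states are

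$$(\emptyset,\tau b)\quad\text{and}\quad(S\setminus\{s,b'\},\,b'\tau')\qquad\text{with }\tau,\tau'\in T^{(k-1)}.$$

Any two disjoint words $\tau,\tau'$ can occur here. They can be combined with any distinct $b,b'\in S\setminus\{s\}$ if $|S|\ge3$, and with $b=b'$ if $|S|=2$. By $(\ast)$ the value $\lambda_s(b)=\delta_s(\emptyset,\tau b)$ does not depend on $\tau$. Likewise the value at the last state does not depend on $\tau'$.

Every state with $s\notin X\cup u$ occurs in a word of this kind, namely in $\alpha\xi u\eta\beta$ with $s$ omitted from $\eta$. So it remains to show that $\lambda_s(b)$ does not depend on $b$. For $|S|=2$ there is only one $b$. For $|S|\ge4$ any two choices of $b$ can be combined with the same $b'$.

Let $S=\{s,b,t\}$ have three elements, and let $u=\tau b$. We compute $\varphi(\{s,t\},u)-\varphi(\emptyset,u)$ by adding $s$ and $t$ in both orders. This gives

$$\lambda_s(b)+\lambda_t(s)=\lambda_t(b)+\lambda_s(t).$$

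Thus the function $\rho(s,b,t)=\lambda_s(b)-\lambda_s(t)$ on the orderings of $S$ is symmetric in its first and third arguments. It is antisymmetric in the last two. Consequently

$$\rho(s,b,t)=-\rho(t,s,b)=\rho(b,t,s)=-\rho(s,b,t),$$

and $\rho=0$. This proves Claim 2.

Let $h(s)$ be the value of $\delta_s$ for $s\in S$, and let $h=0$ on $T$. Put $\psi(u)=\varphi(\emptyset,u)$ if $u$ meets $S$, and $\psi=0$ on $T^{(k)}$. By Claim 2, $\varphi(X,u)=\psi(u)+\sum_{s\in X}h(s)$.

Now Claim 1, (15) and (16) show that (3) holds for every $k$-arc that does not appear in (13). For each $k$-arc in (13), the left side of (3) exceeds the right side by the same number $\kappa-\sum_{s\in S}h(s)$. This is the required decomposition of $c$. □

**Remark 3.3** For $k\ge 2$ and $|S|\ge5$, the condition $|S|\le n-3k$ follows from $|S|<n/k$. So for $n\ge3k+4$ the theorem covers all $S$ with $2\le|S|<n/k$. For $k=2$ it recovers [6, Theorem 3.19] except for the four pairs $(|S|,n)=(2,7),(3,7),(3,8),(4,9)$, which were checked by computer there.

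## 4 Numerical values

Table 1 evaluates Theorems 2.2 and 2.5 for orders two and three, up to the threshold $n=2k+3$. The values $22$, $80$ and $162$ agree with those computed in [6].

| $k$ | $n$ | $r(n,n-k-1)$ | $f_k(n)$ | $\dim P_n^k$ | $\dim Q_n^k$ |
|---|---|---|---|---|---|
| 2 | 5 | 24 | 36 | 22 | 10 |
| 2 | 6 | 81 | 85 | 80 | 34 |
| 2 | 7 | 168 | 162 | 162 | 77 |
| 3 | 6 | 120 | 235 | 119 | 59 |
| 3 | 7 | 531 | 624 | 520 | 259 |
| 3 | 8 | 1310 | 1337 | 1309 | 636 |
| 3 | 9 | 2520 | 2512 | 2512 | 1251 |

Table 1: The upper bound $f_k(n)$ and the exact dimensions.
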